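\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Robustness under Distribution Shift for\\ Neural Langevin-type Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

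\begin{document}
\maketitle

\begin{abstract}
Models for irregular time series must cope with inputs that differ from those seen in training. For the Neural Langevin-type Stochastic Differential Equation (Neural LSDE), Oh, Lim and Kim showed that the effect of an input perturbation on the output law decays exponentially with depth, without convexity. Their proof quotes a contraction theorem that contains all of the difficulty. We give a self-contained proof by one It\^o computation: under reflection coupling, a Gaussian integral of the distance, multiplied by a quadratic weight, decays exponentially in mean. No cut-off, local time, minorization or smoothing estimate is needed. The constants are explicit, and the noise may be matrix-valued and time-dependent. We also show that the companion bound for the Linear Noise and Geometric SDEs fails at its stated rate, and we prove it with a smaller rate.
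\end{abstract}

\section{Introduction}

A neural stochastic differential equation (Neural SDE) encodes its input as the initial state of a diffusion, runs the diffusion up to a depth $T$, and decodes the final state. Irregular sampling and missing values perturb the input. It is therefore natural to ask how much of a perturbation survives to the output.

\citet{oh24} studied this question for three classes of Neural SDEs. Their main result, Theorem~3.5 of that paper, concerns the Neural LSDE with a Lipschitz, dissipative drift. An input shift of size $\rho$ moves the output law by $O(e^{-cT}\rho)$ in the Wasserstein distance of order one, and by $O(e^{-cT/2}\sqrt\rho)$ in that of order two. They deduce this from a contraction estimate of \citet[Proposition~3.14]{chau21}, which rests in turn on the quantitative Harris theory of \citet{egz19}.

We keep the coupling and the product form of the cost used by \citet{egz19}, and show that the rest of their construction can be dropped. Two observations make this possible. For a quadratic weight, the covariation between the weight and the distance is exactly proportional to the distance, so it acts like an increase in the Lipschitz constant. A sufficiently concave Gaussian integral then contracts at every distance, at a rate bounded below by a function of the weight alone. What remains is a one-line inequality in one real variable.

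This paper makes three contributions. Firstly, we prove both bounds of the theorem, with the same dependence on $T$, $\rho$ and the input moments. The only tools are It\^o's formula, L\'evy's characterization of Brownian motion, and existence and uniqueness for SDEs with locally Lipschitz coefficients. Secondly, the same computation covers a diffusion coefficient that merely converges. This case belongs to the statement of \citet{oh24}, but their proof treats only a constant coefficient. Lastly, we explain why their companion Theorem~3.6 cannot be reproved as stated, and we give a corrected version.

\section{Related Work \& Preliminaries}

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\gL(X)$ for the law of $X$, and $s\wedge t=\min(s,t)$. The Wasserstein distance $\gW_p(\mu,\nu)$ is the infimum of $(\E|X-Y|^p)^{1/p}$ over pairs with $\gL(X)=\mu$ and $\gL(Y)=\nu$. For an It\^o process $S$, the coefficient of $\rd t$ in $\rd S$ is denoted by $\gG S$, and $[\cdot,\cdot]$ is quadratic covariation. Initial data are independent of the driving noise.

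\subsection{Contraction methods for diffusions}

\paragraph{Reflection coupling.} \citet{lr86} coupled two diffusions by giving one the mirror image of the other's noise. Combined with concave functions of the distance, this yields Wasserstein bounds when the drift pulls together any two distant points \citep{eberle16,lw16}. For gradient drifts with that property, \citet{lu26} recently obtained contraction in every $\gW_p$. The property is not available here (see Section~\ref{sec:ablation}).

\paragraph{Harris theorems.} \citet{hm11} gave a short proof that a Lyapunov condition and a local minorization imply contraction in weighted total variation. Balancing the Lyapunov function against a large constant, as we do below, is their device. Other short treatments are due to \citet{cm23} and, for general transport costs, \citet{dg25}. \citet{porretta22} reaches weighted total variation bounds through a maximum principle.

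\paragraph{Product costs.} Costs that multiply a bounded distance by a Lyapunov weight appear in \citet{hms11}. The work closest to ours is \citet[Theorem~2.2]{egz19}, which contracts $f(|z-z'|)(1+\epsilon V(z)+\epsilon V(z'))$ by reflection coupling; see \citet{wang21} for related McKean--Vlasov results. The Gaussian integral also occurs in \citet{eberle16} and \citet{egz19}, as a case of the auxiliary function $\Phi$ from which $f$ is then built.

\subsection{Limitations of the existing routes}

In \citet{egz19}, one introduces two recurrent sets and their diameters, and chooses $\epsilon$ to satisfy an implicit double-integral inequality. The profile $f$ is obtained by correcting $\Phi$ and flattening it beyond the larger diameter. This leaves a kink, so the classical It\^o formula does not apply. The effort buys general Lyapunov functions and good rates, neither of which the robustness theorem requires.

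The abstract Harris arguments are short, but local mixing is a hypothesis there and must still be proved for the diffusion. Moreover, the total variation distance between two inputs need not be small when $\rho$ is small. Recovering the factor $\rho$ from a total variation bound thus takes a separate smoothing estimate. Table~\ref{tab:routes} compares the routes.

\begin{table}[htb]
\centering\small
\caption{What each route uses beyond the Lyapunov inequality for $|z|^2$}\label{tab:routes}
\smallskip
\begin{tabular}{@{}lp{0.68\linewidth}@{}}
\toprule
\textbf{Route} & \textbf{Ingredients}\\ \midrule
\citet{egz19} & Reflection coupling; two recurrent sets; implicit choice of $\epsilon$; corrected and truncated profile; It\^o--Tanaka formula\\[2pt]
\citet{hm11} & Minorization for the diffusion; discrete-time contraction; passage to continuous time; weighted smoothing estimate; conversion from total variation to $\gW_1$ and $\gW_2$\\ \midrule
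\textbf{This paper} & Reflection coupling; It\^o's formula for one closed-form function\\ \bottomrule
\end{tabular}
\end{table}

\section{Methodology}

We describe the model and the cost, state the decay of the cost, and then turn to robustness.

\subsection{The model and the proposed cost}

\paragraph{Langevin-type SDE.} For a random input $\vx\in\R^{d_x}$, the latent state $\vz(t)\in\R^d$ and the output $\vy$ satisfy
\begin{equation}\label{eq:lsde}
\rd\vz(t)=\gamma(t,\vz(t))\,\rd t+\sigma(t)\,\rd W(t),\qquad \vz(0)=h(\vx),\qquad \vy=F(\vz(T)).
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion and $\sigma(t)$ is a $d\times d$ matrix; a scalar stands for a multiple of the identity. All coefficients are measurable, and network parameters are suppressed. The Neural LSDE is the case where $\gamma$ does not depend on $t$.

\paragraph{Cost function.} For parameters $a,A\ge1$, let
\begin{equation}\label{eq:cost}
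H(z,z')=f(|z-z'|)\,\bigl(A+|z|^2+|z'|^2\bigr),\qquad f(r)=\int_0^r e^{-av^2}\,\rd v .
\end{equation}
We use only the following immediate facts about $f$:
\begin{equation}\label{eq:f}
f''(r)=-2arf'(r),\qquad rf'(r)\le f(r)\le r,\qquad f(r)\ge e^{-a}(r\wedge1).
\end{equation}

\subsection{Properties of the proposed cost}\label{sec:properties}

\begin{assumption}\label{ass:lip}
The maps $\gamma(t,\cdot)$, $h$ and $F$ are Lipschitz with constants $L_\gamma$, $L_h$ and $L_F$, and $\gamma(\cdot,0)$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:diss}
For some $m,b>0$, the drift satisfies $\ip{\gamma(t,z)}{z}\le b-m|z|^2$ for all $t$ and $z$.
\end{assumption}

These two conditions are contained in Assumptions~3.1--3.3 of \citet{oh24}.

\begin{assumption}\label{ass:noise}
For some $\lambda,\Lambda>0$ and $t_0\ge0$, we have $\Tr(\sigma(t)\sigma(t)^\top)\le\Lambda$ for all $t\ge0$, and $|\sigma(t)v|\ge\lambda|v|$ for all $t\ge t_0$ and $v\in\R^d$.
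\end{assumption}

In \citet{oh24}, $\sigma$ is bounded and either equals or converges to a constant $\sigma_\theta$. Assumption~\ref{ass:noise} then holds whenever $\sigma_\theta$ is a nonzero scalar or an invertible matrix. They take the limit to be positive when introducing the model and leave this implicit in the theorem, which is false without noise (Section~\ref{sec:ablation}).

\begin{proposition}\label{prop:decay}
Under Assumptions~\ref{ass:lip}--\ref{ass:noise}, choose
\[
a=1+\frac{L_\gamma+1}{4\lambda^2},\qquad B=1+4b+2\Lambda,\qquad A=Be^{2aB/m}.
\]
From any random pair $(X_0,Y_0)$ one can start a coupling $(X_t,Y_t)$ of two solutions of the SDE in Equation~\eqref{eq:lsde} such that, for all $T\ge0$,
\[
\E H(X_T,Y_T)\le e^{(L_\gamma+2)t_0}\,e^{-T/A}\,\E H(X_0,Y_0).
\]
\end{proposition}

Appendix~\ref{app:decay} contains the proof. Informally, the noise shrinks the first factor of $H$ everywhere, though very slowly at large distances. The drift shrinks the second factor far from the origin. Near the origin that factor may grow, but a large $A$ makes its relative growth too slow to matter.

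\subsection{Robustness under distribution shift}\label{sec:robust}

Let $\widetilde\vx$ be a second input with $\sqrt{\E|\vx-\widetilde\vx|^2}\le\rho$, and let $\widetilde\vz$ and $\widetilde\vy$ be its latent state and output. The following is Theorem~3.5 of \citet{oh24}, with explicit constants.

\begin{theorem}[Robustness of Neural LSDE]\label{thm:main}
Suppose that Assumptions~\ref{ass:lip}--\ref{ass:noise} hold and that $M=5+2\E|\vx|^4+2\E|\widetilde\vx|^4$ is finite. Then, for every $T\ge0$,
\begin{align*}
\gW_1(\gL(\vy),\gL(\widetilde\vy))&\le\sqrt3\,L_FL_hc_1\,e^{-c_2T}M^{1/2}\rho,\\
\gW_2(\gL(\vy),\gL(\widetilde\vy))&\le\sqrt{2\sqrt3\,L_hc_1}\;L_F\,e^{-c_2T/2}M^{1/4}\sqrt\rho,
\end{align*}
where $c_1=2e^{a+(L_\gamma+2)t_0}\bigl(A+4|h(0)|^2+2L_h^2\bigr)$ and $c_2=1/A$. In particular, $c_1$ and $c_2$ do not depend on $T$, $\rho$ or the input laws.
\end{theorem}

The other two models of \citet{oh24} have multiplicative noise:
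\begin{equation}\label{eq:mult}
\rd\vz(t)=g(t,\vz(t))\,\rd t+\sigma(t)\vz(t)\,\rd w(t),\qquad \vz(0)=h(\vx),\qquad \vy=F(\vz(T)).
\end{equation}
As in their stability computation, we take $\sigma$ and the Brownian motion $w$ to be scalar. The function $\sigma$ is bounded and tends to $\sigma_\theta$. For the Linear Noise SDE (LNSDE), $g=\gamma$, and we put $\ell=L_\gamma$. For the Geometric SDE (GSDE), $g(t,z)$ is the coordinatewise product of $\gamma(t,z)$ and $z$, where $|\gamma|\le K_\gamma$, and we put $\ell=K_\gamma$. No bounded function satisfies Assumption~\ref{ass:diss}. For the GSDE, that assumption is therefore vacuous unless it is read as a condition on the full drift $g$, and we read it so.

Theorem~3.6 of \citet{oh24} asserts the bound below with $c=\kappa$. That rate is false (Section~\ref{sec:counter}), but the same hypotheses give a smaller one.

\begin{theorem}[Corrected robustness of Neural LNSDE and Neural GSDE]\label{thm:mult}
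In Equation~\eqref{eq:mult}, suppose that Assumption~\ref{ass:lip} holds, that $g$ satisfies Assumption~\ref{ass:diss}, and that $\kappa=\sigma_\theta^2/2-\ell>0$. There is $c>0$, depending only on $\ell$, $m$ and $\sigma_\theta$, such that for square-integrable inputs and all sufficiently large $T$,
\[
\gW_1(\gL(\vy),\gL(\widetilde\vy))\le L_F\,e^{-cT}(1+\rho).
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Theorem~\ref{thm:mult} is proved independently in Appendix~\ref{app:mult}.

\section{Examples}

Throughout this section $d=d_x=1$, and $h$ and $F$ are the identity.

\subsection{Failure of the stated rate for multiplicative noise}\label{sec:counter}

Consider $\rd\vz=-\frac12\vz\,\rd t+2\vz\,\rd w$ with $\vx=2$, $\widetilde\vx=1$ and $\rho=1$. This is an LNSDE with $\gamma(z)=-z/2$, and also a GSDE with $\gamma\equiv-1/2$. In both cases the drift is dissipative, $\ell=1/2$ and $\kappa=3/2$. Since $\E\vz(T)=e^{-T/2}\vz(0)$,
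\[
\gW_1(\gL(\vy),\gL(\widetilde\vy))\ge|\E\vy-\E\widetilde\vy|=e^{-T/2}.
\]
This exceeds the asserted bound $2e^{-3T/2}$ for every $T>\log2$. The original argument transfers an almost sure decay rate to the mean by Egorov's theorem. Here the mean is carried by the exceptional paths.

\subsection{Ablation of the assumptions}\label{sec:ablation}

\paragraph{Without noise.} The drift $\gamma(z)=2\tanh z-z$ is Lipschitz and dissipative, and it has three zeros. If $\sigma=0$, solutions started at distinct zeros stay a fixed distance apart.

\paragraph{Without contraction at large distances.} The drift $\gamma(z)=-z\bigl(2+\sin\log(1+z^2)\bigr)$ satisfies $|\gamma'|\le5$ and $z\gamma(z)\le-z^2$, so Theorem~\ref{thm:main} applies with $\sigma=1$. Writing $\phi=\log(1+z^2)$, we have $\gamma'(z)=-2-\sin\phi-2\cos\phi+o(1)$ as $z\to\infty$. Since $\sqrt5>2$, the drift increases on arbitrarily long intervals. Results that require distant points to attract thus do not imply Theorem~\ref{thm:main}.

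\section{Conclusion}

The robustness of the Neural LSDE follows from the decay of one explicit cost, which also handles time-dependent noise. The price of this simplicity is the rate $1/A$, which we have not optimized; the construction of \citet{egz19} is preferable when the size of the rate matters. For the two multiplicative models, exponential robustness holds, but in general not at the almost sure rate. As in the original theorems, the perturbation enters through the initial state only.

\appendix

\section{Proof for Section~\ref{sec:properties}}\label{app:decay}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:decay}}]
\emph{The coupling.} Following \citet{lr86}, solve
\[
\rd X=\gamma(t,X)\,\rd t+\sigma\,\rd W,\qquad
\rd Y=\gamma(t,Y)\,\rd t+\sigma(I-2nn^\top)\,\rd W,
\]
where $n$ is the unit vector along $\sigma(t)^{-1}(X-Y)$ if $t\ge t_0$ and $X\ne Y$, and $n=0$ otherwise. The coefficients have linear growth and are locally Lipschitz off the diagonal. Hence the solution exists up to the meeting time $\tau$, after which we set $Y=X$. The matrix $I-2nn^\top$ is orthogonal, so $\int(I-2nn^\top)\,\rd W$ is a Brownian motion in the same filtration, by L\'evy's characterization. Thus $X$ and $Y$ both solve the SDE in Equation~\eqref{eq:lsde}.

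\emph{The computation.} Put $r=|X-Y|$, $q=|X|^2+|Y|^2$ and $V=A+q$, so that $H=f(r)V$. With $s=|\sigma n|$ we have $\sigma n=s(X-Y)/r$ before $\tau$. The noise in $X-Y$ is therefore parallel to $X-Y$, and $r$ has no It\^o correction:
\begin{align*}
\rd r&=\gG r\,\rd t+2s\,n^\top\rd W, & \gG r&=\ip{X-Y}{\gamma(t,X)-\gamma(t,Y)}/r\le L_\gamma r,\\
\rd V&=\gG V\,\rd t+2\bigl(X^\top\sigma+Y^\top\sigma(I-2nn^\top)\bigr)\rd W, & \gG V&\le4b+2\Lambda-2mq=B-1-2mq.
\end{align*}
Since $(I-2nn^\top)n=-n$, the covariation is
\[
\rd[r,V]=4s\,\ip{X-Y}{\sigma n}\,\rd t=4s^2r\,\rd t.
\]
It\^o's formula, $f''=-2arf'$ and $V\ge1$ now give
\begin{align}
\gG H&=\bigl(f'\,\gG r+2s^2f''\bigr)V+4s^2rf'+f\,\gG V\notag\\
&\le\bigl(L_\gamma-4(a-1)s^2\bigr)\,rf'V+f\cdot(B-1-2mq).\label{eq:key}
\end{align}
For $t\ge t_0$ we have $s\ge\lambda$, so the first bracket in Equation~\eqref{eq:key} is at most $-1$. Also $rf'V\ge fAe^{-2aq}$, because $r\ge f$ and $r^2\le2q$. Finally,
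\[
Ae^{-2aq}+mq\ge B,
\]
since the first term is at least $B$ when $q\le B/m$, and the second is otherwise. Therefore
\[
\gG H\le f\cdot\bigl(B-1-2mq-Ae^{-2aq}\bigr)\le-f\cdot(1+mq)\le-H/A,
\]
where the last step uses $A\ge e^{2/m}\ge1/m$. For $t<t_0$, Equation~\eqref{eq:key} together with $rf'\le f$ and $B\le V$ gives $\gG H\le(L_\gamma+1)H$.

\emph{Expectations.} Let $k(t)=t/A-(L_\gamma+2)(t\wedge t_0)$. We have shown that $e^{k(t)}H_t$ has nonpositive drift before $\tau$. Its stochastic integrand is bounded before $\tau_j=\inf\{t:r_t\le1/j\text{ or }q_t\ge j\}$ on $[0,T]$, so
\[
e^{k(T)}\,\E\bigl[H_T\mathbf 1_{\{T<\tau_j\}}\bigr]\le\E\bigl[e^{k(T\wedge\tau_j)}H_{T\wedge\tau_j}\bigr]\le\E H_0 .
\]
As $\tau_j\uparrow\tau$ and $H_T=0$ on $\{T\ge\tau\}$, monotone convergence finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:robust}}

\subsection{Langevin-type SDE}\label{app:main}

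\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Start the coupling of Proposition~\ref{prop:decay} at $(h(\vx),h(\widetilde\vx))$, and let $D=A+4|h(0)|^2+2L_h^2$. By $f(r)\le r$ and the Cauchy--Schwarz inequality,
\[
\E H_0\le L_hD\,\E\bigl[|\vx-\widetilde\vx|\,(1+|\vx|^2+|\widetilde\vx|^2)\bigr]\le\sqrt3\,L_hD\,M^{1/2}\rho .
\]
Equation~\eqref{eq:f} and $2V\ge\max(1,r^2)$ give $\max(r,r^2)\le2e^aH$. By uniqueness in law, $(F(X_T),F(Y_T))$ is a coupling of $\vy$ and $\widetilde\vy$. Hence, for $p=1,2$,
\[
\gW_p^p(\gL(\vy),\gL(\widetilde\vy))\le L_F^p\,\E r_T^p\le2e^aL_F^p\,\E H_T\le\sqrt3\,L_F^pL_hc_1\,e^{-c_2T}M^{1/2}\rho .
\]
These are the two bounds, the second with a factor $\sqrt2$ to spare.
\end{proof}

\subsection{Linear Noise SDE and Geometric SDE}\label{app:mult}

We interpolate between a moment of order below one, which decays, and a moment of order above one, which stays bounded. The use of small moments to detect stabilization by noise is classical \citep{khas12}.

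\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mult}}]
In both models the coefficients are locally Lipschitz with linear growth. Solutions therefore exist, and their second moments are bounded on bounded time intervals. Drive $\vz$ and $\widetilde\vz$ by the same $w$, and let $\varepsilon=\vz-\widetilde\vz$.

\emph{A small moment.} Let $N(t)=\exp\bigl(\int_0^t\sigma\,\rd w-\frac12\int_0^t\sigma^2\,\rd s\bigr)$. By It\^o's formula, $\vz/N$ and $\widetilde\vz/N$ solve the ordinary differential equation $\dot v=g(t,Nv)/N$. Its right side is $\ell$-Lipschitz in $v$ for the LNSDE, and has norm at most $\ell|v|$ for the GSDE. In either case Gr\"onwall's inequality gives
\[
|\varepsilon(T)|\le\bigl(|\vz(0)|+|\widetilde\vz(0)|\bigr)e^{\ell T}N(T).
\]
Take $p=\kappa/\sigma_\theta^2\in(0,\frac12]$. Since $N$ is independent of the inputs and $\E N(T)^p=\exp\bigl(-\frac12p(1-p)\int_0^T\sigma^2\,\rd s\bigr)$,
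\[
\limsup_{T\to\infty}\frac1T\log\E|\varepsilon(T)|^p\le p\ell-\frac{p(1-p)\sigma_\theta^2}{2}=-\frac{\kappa^2}{2\sigma_\theta^2}.
\]

\emph{A larger moment.} Take $\alpha=1+(1\wedge m/\sigma_\theta^2)$ and $U=(1+|\vz|^2)^{\alpha/2}$. It\^o's formula gives
\[
\gG U=\frac{\alpha U}{1+|\vz|^2}\left(\ip{g(t,\vz)}{\vz}+\frac{\sigma(t)^2}{2}\,\frac{|\vz|^2}{1+|\vz|^2}\,\bigl(1+(\alpha-1)|\vz|^2\bigr)\right).
\]
For large $t$ we have $(\alpha-1)\sigma(t)^2/2\le3m/4$, so the large bracket is at most $C-\frac m4(1+|\vz|^2)$ for some constant $C>0$. As $U\le1+|\vz|^2$ and $1<\alpha\le2$, it follows that $\gG U\le2C-mU/4$. Localizing $e^{mt/4}U$ and applying Fatou's lemma shows that $\sup_t\E U<\infty$. The same holds for $\widetilde\vz$, so $\sup_t\E|\varepsilon(t)|^\alpha<\infty$.

\emph{Interpolation.} With $\eta=(\alpha-1)/(\alpha-p)\in(0,1)$, H\"older's inequality yields
\[
\gW_1(\gL(\vy),\gL(\widetilde\vy))\le L_F\,\E|\varepsilon(T)|\le L_F\bigl(\E|\varepsilon(T)|^p\bigr)^{\eta}\bigl(\E|\varepsilon(T)|^\alpha\bigr)^{1-\eta}.
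\]
The claim follows for any positive $c<\eta\kappa^2/(2\sigma_\theta^2)$.
\end{proof}

\end{document}
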